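\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\begin{document}

\title{On the proportion of geodesically convex quadratic functions on spherically convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

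\begin{abstract}
We study how large a proportion of the quadratic forms on $\R^n$, measured by solid angle, can be made convex on a spherically convex set by one Riemannian metric in which any two points are joined by a geodesic. On the positive orthant, where the round metric gives only constants for $n\ge3$, the optimal proportion lies between $(2e)^{-n-o(n)}$ and $2^{1-n}$. It is $e^{-\Theta(n)}$ for all self-dual cones. For circular cones of small aperture we determine the sharp constant in its asymptotics.
\end{abstract}

\section{Introduction}

This paper concerns the convexity of the quadratic functions $f_A(x)=\lng Ax,x\rng$ on the set $\C=\inte(\K)\cap\SP$, where $\K\subset\R^n$ is a proper cone, $\SP$ is the unit sphere and $n\ge3$. Minimizing $f_A$ on such a set is a constrained eigenvalue problem, and the sign of the infimum decides whether $A$ is $\K$-copositive. Ferreira and N\'emeth \cite{FN} showed that spherical convexity is seldom available for this problem. On the positive orthant only the constant functions $f_A$ are spherically convex, and on the Lorentz cone only a two-parameter family is. Later work enlarged the class by passing to spherical quasi-convexity \cite{FNX1,FNX2} or by adding linear terms \cite{BN}.

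Another way to enlarge the class is to change the metric. On the orthant, the substitution $p_i=x_i^2$ makes $f_A$ convex for every Z-matrix $A$, that is, whenever the off-diagonal entries are nonpositive. This is a classical case of hidden convexity; see \cite{BT,KK} for related results. It is the largest family on the orthant that we have found in the literature, and it contains all the spherically quasi-convex functions $f_A$ \cite{FNX2}. Still, the Z-matrices fill only a proportion $2^{-n(n-1)/2}$ of the space of symmetric matrices. Whether a given function is convex for some metric is discussed in \cite{Ud,Vi}, and Wang and Ye \cite{WY} estimate the density of such functions in several classes of polynomials on $\R^n$. There the geometry may depend on the function, whereas here one metric has to serve the whole family.

Our goal is to find how far the results of \cite{FN} can be improved in this way. Let $\nu(\K)$ be the supremum of the proportion of matrices $A$ with $f_A$ geodesically convex, taken over all Riemannian metrics on $\C$ in which any two points are joined by a geodesic. We prove that
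\[
(2e)^{-n-o(n)}\le\nu(\R^n_+)\le2^{1-n}.
\]
Thus the exponent $n^2$ given by the Z-matrices can be lowered to order $n$, and no further. More generally, $c^n\le\nu(\K)\le e^{-n/8+o(n)}$ for every self-dual cone, where $c>0$ is absolute. For the circular cone $\LL_r$ of half-aperture $r$ we obtain sharp results as $n\to\infty$ and $r\to0$:
\[
\nu(\LL_r)\to\Phi(-\sqrt5\,t)\ \text{ if }r\sqrt n\to t<\infty,\qquad
\log\nu(\LL_r)\sim-\tfrac52r^2n\ \text{ if }r\sqrt n\to\infty,
\]
where $\Phi$ is the standard normal distribution function. All the lower bounds come from changes of variables which turn $\C$ into an ordinary convex set.

Section~\ref{sec:not} fixes the terminology and collects the tools. Section~\ref{sec:gen} gives a lower and an upper bound for an arbitrary proper cone. The positive orthant is treated in Section~\ref{sec:orth} and the circular cones in Section~\ref{sec:circ}. Section~\ref{sec:fin} says what remains open.

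\section{Notations and basic results}\label{sec:not}

In this section we define the quantity $\nu(\K)$ and recall the results needed to estimate it. Throughout, $n\ge3$. A cone $\K\subset\R^n$ is \emph{proper} if it is closed, convex, pointed and has nonempty interior. Its dual is $\K^*=\{x:\lng x,y\rng\ge0\text{ for all }y\in\K\}$. It is \emph{superdual} if $\K^*\subset\K$ and \emph{self-dual} if $\K^*=\K$. We write $\Pi_\K$ for the metric projection onto $\K$ and $\BB^m$ for the open unit ball of $\R^m$. For $v$ uniformly distributed on $\SP$, put
\[
\sigma(\K):=\PP(v\in\K),\qquad\delta(\K):=\EE\|\Pi_\K v\|^2 .
\]
The number $n\delta(\K)$ is the statistical dimension of \cite{ALMT}.

The symmetric $n\times n$ matrices carry the Frobenius norm $\|\cdot\|_F$, the operator norm $\|\cdot\|$, and the probability measure $\PP$ with density proportional to $\exp(-\|A\|_F^2/4)$. This is the Gaussian orthogonal ensemble (GOE). The \emph{proportion} of a cone of matrices is its probability, which is also its normalized solid angle.

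Let $\K$ be proper and let $g$ be a smooth Riemannian metric on $\C=\inte(\K)\cap\SP$. Geodesics have constant speed, and constant curves count as geodesics. We call $g$ \emph{admissible} if any two points of $\C$ are joined by a geodesic of $g$ in $\C$. The round metric is admissible. A function $f$ is \emph{$g$-convex} if $f\circ\gamma$ is convex for every geodesic $\gamma:[0,1]\to\C$. It is \emph{$g$-quasi-convex} if $f(\gamma(t))\le\max\{f(\gamma(0)),f(\gamma(1))\}$ for all such $\gamma$ and all $t\in[0,1]$. Define
\[
\Q(g):=\{A=A^T: f_A\text{ is $g$-convex}\},\qquad
\nu(\K):=\sup\{\PP(\Q(g)):g\text{ is admissible}\}.
\]
The set $\Q(g)$ is a closed convex cone.

We call $g$ \emph{Euclidean} if it is the pull-back of the standard metric by a diffeomorphism of $\C$ onto an open convex subset of $\R^{n-1}$. Such a metric is admissible, and $g$-convexity is ordinary convexity in the new variables. Let $\nu_0(\K)$ be the supremum of $\PP(\Q(g))$ over the Euclidean metrics, so that $\nu_0(\K)\le\nu(\K)$.

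Given $u\in\SP$, we write a symmetric matrix in blocks with respect to $\R u\oplus u^\perp$:
\begin{equation}\label{eq:block}
A=\begin{bmatrix}a&b^T\\ b&B\end{bmatrix}.
\end{equation}
The following facts are standard. See \cite{AGZ,DS,Ve} for items (i)--(iv) and \cite{Pr} for item (v).

\begin{proposition}\label{pr:tools}
The following statements hold:
\begin{itemize}
\item[(i)] The GOE is invariant under orthogonal conjugation. In \eqref{eq:block} the blocks $a,b,B$ are independent, $a$ is $N(0,2)$, $b$ is a standard Gaussian vector, and $B$ is a GOE matrix of order $n-1$.
\item[(ii)] Let $F$ be $L$-Lipschitz and $t\ge0$. For a GOE matrix and the norm $\|\cdot\|_F$, we have $\operatorname{Var}F\le2L^2$ and $\PP(F-\EE F\ge t)\le e^{-t^2/(4L^2)}$. The tail bound is $e^{-t^2/(2L^2)}$ for a standard Gaussian vector, and $2e^{-cmt^2/L^2}$ for a uniform unit vector of $\R^m$, with $c>0$ absolute.
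\item[(iii)] We have $-2\sqrt n\le\EE\lambda_{\min}(A)\le0$, and $\EE\lambda_{\min}(A)/\sqrt n\to-2$ as $n\to\infty$.
\item[(iv)] If centered Gaussian processes satisfy $\EE(X_h-X_{h'})^2\le\EE(Y_h-Y_{h'})^2$ for all $h,h'$, then $\EE\sup X_h\le\EE\sup Y_h$.
\item[(v)] If $\Q$ is a closed convex set of symmetric matrices, then $b\mapsto\PP(A\in\Q\mid b)$ is log-concave.
\end{itemize}
\end{proposition}

Put $\zeta_n:=\PP(a<\lambda_{\min}(B))$. By items (ii) and (iii), $\lambda_{\min}(B)\ge-2\sqrt n-2$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:zeta}
\zeta_n\ge\tfrac12\,\Phi\big(-\sqrt2(\sqrt n+1)\big)=e^{-n-o(n)} .
\end{equation}

We also need two inequalities for the volume of a convex body $\Omega\subset\R^m$ with centroid at the origin and polar body $\Omega^\circ$. They are due to Bourgain and Milman \cite{BM} and to Milman and Pajor \cite{MP}, respectively:
\begin{equation}\label{eq:vol}
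|\Omega|\,|\Omega^\circ|\ge c_0^{2m}|\BB^m|^2,\qquad|\Omega\cap-\Omega|\ge2^{-m}|\Omega|,
\end{equation}
where $c_0>0$ is absolute.

\begin{lemma}\label{le:vol}
There is an absolute constant $c>0$ such that $\sigma(\K)\ge c^n$ for every self-dual cone $\K\subset\R^n$.
\end{lemma}
\begin{proof}
The function $u\mapsto\int_\K e^{-\lng u,x\rng}dx$ is smooth on $\inte(\K)$ and tends to infinity at the boundary. Let $u$ minimize it on $\inte(\K)\cap\SP$. Then $\int_\K xe^{-\lng u,x\rng}dx$ is parallel to $u$, which means that $\Omega=\{z\in u^\perp:u+z\in\K\}$ has its centroid at the origin. Self-duality gives $\Omega^\circ=-\Omega$. In particular, $\|z\|\le1$ on $\Omega\cap-\Omega$, and \eqref{eq:vol} yields $|\Omega\cap-\Omega|\ge(c_0/2)^{n-1}|\BB^{n-1}|$. The points $t(u+z)$ with $z\in\Omega\cap-\Omega$ and $0<t<1/\sqrt2$ lie in $\K\cap\BB^n$ and fill the volume $2^{-n/2}|\Omega\cap-\Omega|/n$. Since $\sigma(\K)=|\K\cap\BB^n|/|\BB^n|$ and $|\BB^n|\le2|\BB^{n-1}|$, the result follows.
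\end{proof}

\section{Convex quadratic functions on spherically convex sets}\label{sec:gen}

In this section we bound $\nu(\K)$ from both sides for an arbitrary proper cone. We begin with the construction. For $u\in\SP$, put $\lambda_u(A):=\lambda_{\min}(B)$, with $B$ as in \eqref{eq:block}, and define
\[
\mathcal F_u:=\{A=A^T:\ \lambda_u(A)>\lng Au,u\rng,\ \ \lambda_u(A)u-Au\in\K^*\}.
\]
The first condition is the strict form of the criterion of \cite[Proposition~3]{FN}, imposed at the single point $u$. The second condition makes $f_A$ increase with the distance from $u$, once this distance reaches $\pi/4$. In that region we use the familiar idea that convexity can be gained by bending the geodesics in a direction of increase; compare \cite{Ud} and \cite[Proposition~3.2]{WY}.

\begin{proposition}\label{pr:constr}
Let $\K\subset\R^n$ be a proper cone and $u\in\K\cap\inte(\K^*)\cap\SP$. For every compact set $\mathcal A\subset\mathcal F_u$ there is a Euclidean metric $g$ on $\C$ with $\mathcal A\subset\Q(g)$. As a consequence, $\nu_0(\K)\ge\PP(\mathcal F_u)$.
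\end{proposition}
\begin{proof}
Write $x=(\cos\vp)u+(\sin\vp)\omega$, where $\omega$ is a unit vector of $u^\perp$. Since $u\in\inte(\K^*)$, we have $0\le\vp<\pi/2$ on $\K\cap\SP$. For $A\in\mathcal A$ put $\lambda=\lambda_u(A)$, $\theta=\lambda-a>0$ and $P=B-\lambda I$. The matrix $P$ is positive semidefinite, and
\[
f_A(x)=F(\vp,\omega):=\lambda-\theta\cos^2\vp+\sin2\vp\,\lng b,\omega\rng+\sin^2\vp\,\lng P\omega,\omega\rng .
\]
Let $x\in\K\cap\SP$ with $\vp\ge\pi/4$. From $\theta u-b=\lambda u-Au\in\K^*$ we get $\lng b,\omega\rng\le\theta\cot\vp$. As $\cos2\vp\le0$,
\[
\partial_\vp F=(\theta+\lng P\omega,\omega\rng)\sin2\vp+2\cos2\vp\,\lng b,\omega\rng
\ge\theta(\sin2\vp+2\cos2\vp\cot\vp)=2\theta\cot\vp\cos^2\vp>0 .
\]
By compactness, there are $c>0$ and $\vp_1\in(\pi/6,\pi/4)$ such that
\begin{equation}\label{eq:rad}
\partial_\vp F\ge c\qquad\text{for all }A\in\mathcal A\text{ and all }x\in\K\cap\SP\text{ with }\vp\ge\vp_1 .
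\end{equation}

\emph{The change of variables.} Let $\vp_0\in(\vp_1,\pi/4)$ be such that $T:=\tan2\vp_0\ge2$. It will be fixed at the end. Choose a smooth function $k$ on $[0,\pi/2]$ with $k=2\tan2\vp$ on $[0,\vp_0]$ and $k\ge2T$ on $[\vp_0,\pi/2]$. Define $\rho$ by
\[
\rho''=-k\rho',\qquad\rho(0)=0,\qquad\rho'(0)=2,
\]
and put $\ell=\rho'/\rho$. Then $\rho'>0$, $\rho$ is concave, and $\rho=\sin2\vp$ on $[0,\vp_0]$. In particular $0<\ell\le2/T$ on $[\vp_0,\pi/2]$. The map $x\mapsto p=\rho(\vp)\omega$ equals $2\lng x,u\rng(x-\lng x,u\rng u)$ near $u$. Hence it is a diffeomorphism of the hemisphere $\{\vp<\pi/2\}$ onto an open ball of $u^\perp$.

\emph{The image of $\C$ is convex.} Define $\chi$ by $\chi(\rho(\vp))=\rho(\vp)\cot\vp$, so that $x$ is a positive multiple of $\chi(\|p\|)u+p$. For $\vp\le\vp_0$ we have $\chi(\rho)=1+\sqrt{1-\rho^2}$. For $\vp\ge\vp_0$ we have $k\ge2T\ge2\cot\vp$. Using $(1/\ell)'=1+k/\ell$, we obtain there
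\[
\chi'(\rho(\vp))=\cot\vp-\frac1{\ell\sin^2\vp},\qquad
\frac d{d\vp}\chi'(\rho(\vp))=-\frac1{\sin^2\vp}\Big(2+\frac{k-2\cot\vp}\ell\Big)<0 .
\]
Thus $\chi$ is concave and $\chi'(0)=0$, so $p\mapsto\chi(\|p\|)$ is concave on the ball. Since $u\in\K$, the set $\{p:\chi(\|p\|)u+p\in\inte(\K)\}$ is convex. This set is the image of $\C$.

\emph{The functions are convex.} It suffices to check that the Hessian of $f_A$ in the variable $p$ is positive semidefinite. Where $\vp<\vp_0$, we have
\begin{equation}\label{eq:inner}
f_A=\lambda-\theta\kappa(p)+\lng b,p\rng+\frac{\lng Pp,p\rng}{4\kappa(p)},\qquad
\kappa(p):=\cos^2\vp=\frac{1+\sqrt{1-\|p\|^2}}2 .
\end{equation}
This function is convex, because $\kappa$ is positive and concave, while $(p,t)\mapsto\lng Pp,p\rng/t$ is convex and nonincreasing in $t>0$.

Where $\vp\ge\vp_0$, take a straight line $p(t)=\rho(\vp(t))\omega(t)$. The radial and tangential parts of $\ddot p=0$ give
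\[
\ddot\vp=k\dot\vp^2+\|\dot\omega\|^2/\ell\ge\frac T2\big(\dot\vp^2+\|\dot\omega\|^2\big),\qquad
\ddot\omega=-\|\dot\omega\|^2\omega-2\ell\dot\vp\,\dot\omega .
\]
The first and second derivatives of $F$ are bounded uniformly for $A\in\mathcal A$, and $\ell\le1$. Hence, by \eqref{eq:rad}, there is a constant $M$ depending only on $\mathcal A$ such that
\[
\frac{d^2}{dt^2}F(\vp,\omega)\ge\partial_\vp F\,\ddot\vp-M\big(\dot\vp^2+\|\dot\omega\|^2\big)
\ge\Big(\frac{cT}2-M\Big)\big(\dot\vp^2+\|\dot\omega\|^2\big).
\]
Taking $\vp_0$ so close to $\pi/4$ that $cT\ge2M$ proves the first statement. The second follows from the inner regularity of $\PP$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\K\subset\R^n$ be a proper cone. Then $\nu_0(\K)\ge e^{-2n}\sigma(\K^*)$.
\end{theorem}
\begin{proof}
The sets $\K$ and $\inte(\K^*)$ meet. Otherwise some $y\ne0$ would be nonnegative on $\K$ and nonpositive on $\K^*$, which gives $y\in\K^*$ and then $\lng y,y\rng\le0$. So we can take $u$ as in Proposition~\ref{pr:constr}.

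Condition on $B$ and put $\lambda=\lambda_u(A)$. Then $\lambda u-Au=\theta u-b$, where $\theta=\lambda-a$ is $N(\lambda,2)$ and independent of $b$. The density of this vector with respect to the standard Gaussian measure of $\R^n$ is
\[
2^{-1/2}\exp\Big(\frac{\theta^2}2-\frac{(\theta-\lambda)^2}4\Big)
=2^{-1/2}\exp\Big(\frac{(\theta+\lambda)^2}4-\frac{\lambda^2}2\Big)\ge2^{-1/2}e^{-\lambda^2/2}.
\]
If the vector lies in $\K^*$, then $\theta\ge0$ because $u\in\K$, and $\theta=0$ has probability zero. Proposition~\ref{pr:tools} gives $\EE\lambda^2\le4(n-1)+2$. Therefore, by Jensen's inequality,
\[
\PP(\mathcal F_u)\ge2^{-1/2}\sigma(\K^*)\,\EE e^{-\lambda^2/2}\ge2^{-1/2}e^{1-2n}\sigma(\K^*),
\]
and the result follows from Proposition~\ref{pr:constr}.
\end{proof}

The upper bound holds even for quasi-convex functions.

\begin{theorem}\label{th:upper}
There is a sequence $\eps_n\to0$ with the following property. For every proper cone $\K\subset\R^n$ and every admissible metric $g$ on $\C$,
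\[
\PP(f_A\text{ is $g$-quasi-convex})\le\exp\Big(-\Big(\frac{\delta(\K)^2}2-\eps_n\Big)n\Big).
\]
\end{theorem}
\begin{proof}
All error terms in this proof depend only on $n$. Let $\Gamma$ be the set of triples $(x,y,z)\in\C^3$ such that $z$ lies on a geodesic from $x$ to $y$, and define
\[
G(A):=\sup_{(x,y,z)\in\Gamma}\big(f_A(z)-\max\{f_A(x),f_A(y)\}\big)\ge0 .
\]
The function $f_A$ is $g$-quasi-convex if and only if $G(A)=0$. Since $\|zz^T-xx^T\|_F\le\sqrt2$ for unit vectors, $G$ is $\sqrt2$-Lipschitz. Hence $\PP(G=0)\le\exp(-(\EE G)^2/8)$, and it is enough to prove that $\EE G\ge(2\delta(\K)-o(1))\sqrt n$.

Write $A=U\diag(\lambda_1,\dots,\lambda_n)U^T$, where $\lambda_1\le\dots\le\lambda_n$ and $U$ is a uniformly distributed orthogonal matrix, independent of the eigenvalues. Condition on the first column $v$ of $U$. For a fixed $x\in\SP$,
\[
f_A(x)=\lambda_1\lng v,x\rng^2+(1-\lng v,x\rng^2)\sum_{i\ge2}\lambda_i\xi_i^2,
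\]
where $\xi$ is a uniform unit vector of $\R^{n-1}$, independent of the eigenvalues. The last sum has second moment
\[
\frac1{n^2-1}\,\EE\Big[(\tr A-\lambda_1)^2+2\sum_{i\ge2}\lambda_i^2\Big]=O(1),
\]
because $\EE(\tr A)^2=2n$ and $\EE\|A\|_F^2=n^2+n$. Also $\EE|\lambda_1+2\sqrt n|=o(\sqrt n)$ by Proposition~\ref{pr:tools}. Thus, uniformly in $x$ and $v$,
\begin{equation}\label{eq:spike}
\EE\Big[\,\big|f_A(x)+2\sqrt n\lng v,x\rng^2\big|\ \Big|\ v\Big]=o(\sqrt n).
\end{equation}

Put $h(v)=\|\Pi_\K v\|$, so that $h(v)=\sup_{x\in\C}\lng v,x\rng$ whenever $h(v)>0$. Suppose that $h(v)$ and $h(-v)$ are positive. Choose $x,y\in\C$ with $\lng v,x\rng>0$ close to $h(v)$ and $\lng-v,y\rng>0$ close to $h(-v)$. A geodesic from $x$ to $y$ contains a point $z\perp v$. Applying \eqref{eq:spike} to $x$, $y$ and $z$, we get
\[
\EE[G\mid v]\ge2\sqrt n\,\min\{h(v)^2,h(-v)^2\}-o(\sqrt n).
\]
This inequality is trivial for the remaining $v$. Finally, $h^2$ is $2$-Lipschitz on $\SP$ and has mean $\delta(\K)$. By Proposition~\ref{pr:tools}(ii), the mean of the minimum is $\delta(\K)-O(n^{-1/2})$, which completes the proof.
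\end{proof}

\begin{corollary}\label{co:sd}
If $\K\subset\R^n$ is a superdual proper cone, then $\nu(\K)\le e^{-n/8+\eps_nn}$. If $\K$ is self-dual, then moreover $\nu_0(\K)\ge c^n$, where $c>0$ is absolute.
\end{corollary}
\begin{proof}
Moreau's decomposition gives $\|\Pi_\K v\|^2+\|\Pi_{\K^*}(-v)\|^2=1$ for $v\in\SP$, so $\delta(\K)+\delta(\K^*)=1$. If $\K^*\subset\K$, then $\delta(\K)\ge1/2$, and Theorem~\ref{th:upper} applies. The second statement follows from Theorem~\ref{th:lower} and Lemma~\ref{le:vol}.
\end{proof}

\section{Convex quadratic functions on the spherical positive orthant}\label{sec:orth}

In this section we sharpen both bounds of Corollary~\ref{co:sd} for the nonnegative orthant $\R^n_+$.

\begin{theorem}\label{th:orth}
For every $n\ge3$,
\[
2^{1-n}\zeta_n\le\nu_0(\R^n_+)\le\nu(\R^n_+)\le2^{1-n}.
\]
In particular, $\nu_0(\R^n_+)\ge(2e)^{-n-o(n)}$.
\end{theorem}
\begin{proof}
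Let $e^1$ be the first canonical vector. Consider the matrices with $a_{11}<\lambda_{e^1}(A)$ and $a_{1j}<0$ for all $j\ge2$. Their proportion is $2^{1-n}\zeta_n$. For each of them, $\lambda_u(A)u-Au$ has positive entries when $u=e^1$, and hence when $u$ is near $e^1$. Let $u^j\to e^1$ be unit vectors with positive entries. Each of these matrices lies in $\mathcal F_{u^j}$ for all large $j$. Fatou's lemma and Proposition~\ref{pr:constr} give the first inequality, and \eqref{eq:zeta} gives the last statement.

For the upper bound, let $g$ be admissible and let $\mathcal U$ be the interior of $\Q(g)$. Since $\Q(g)$ is convex, $\PP(\mathcal U)=\PP(\Q(g))$. The diagonal sign matrices $S$, taken up to a global sign, give $2^{n-1}$ sets $S\mathcal US$ of equal probability. We prove that these sets are pairwise disjoint.

Otherwise, there are $S\ne\pm I$ and $A\in\mathcal U$ with $SAS\in\mathcal U$. Write $x=(x',x'')$ according to the signs of $S$. Then $(A+SAS)/2$ belongs to $\mathcal U$ and is block diagonal, with blocks $A'$ and $A''$. Let $m'$ and $m''$ be the minima of $f_{A'}$ and $f_{A''}$ over nonnegative unit vectors. We may assume that $m'\le m''$. Replace every entry of the two off-diagonal blocks by a small $\eps>0$, so that the resulting matrix $N$ is still in $\mathcal U$. For $x\in\C$ with $\|x'\|=\sin\alpha$, where $0<\alpha<\pi/2$, we have
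\[
f_N(x)\ge m(\alpha):=m'\sin^2\alpha+m''\cos^2\alpha+2\eps\sin\alpha\cos\alpha .
\]
Since $m(0)=m''$ and the derivative of $m$ at $0$ is $2\eps$, we can fix $\alpha\in(0,\pi/2)$ with $m(\alpha)>m''$. Near the minimizers of the two blocks there are $x,y\in\C$ with
\[
\|y'\|<\sin\alpha<\|x'\|,\qquad f_N(x)<m(\alpha),\qquad f_N(y)<m(\alpha).
\]
A geodesic from $x$ to $y$ contains a point $z$ with $\|z'\|=\sin\alpha$, and $f_N(z)\ge m(\alpha)$. This contradicts $N\in\Q(g)$.
\end{proof}

\section{Convex quadratic functions on circular spherical convex sets}\label{sec:circ}

In this section we consider the circular cones
\[
\LL_r:=\{(x_1,\tilde x)\in\R\times\R^{n-1}:\ \|\tilde x\|\le x_1\tan r\},\qquad0<r<\pi/2,
\]
and we use \eqref{eq:block} with $u=e^1$. We first record what the previous results give for the Lorentz cone $\LL_{\pi/4}$ and for wide cones.

\begin{remark}
For the Lorentz cone, the variable $p=2x_1\tilde x$ maps $\C$ onto $\BB^{n-1}$, and \eqref{eq:inner} holds on all of $\C$. Thus every $f_A$ with $a<\lambda_{\min}(B)$ is convex in $p$. Together with \eqref{eq:zeta} and Corollary~\ref{co:sd}, this gives
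\[
e^{-n-o(n)}\le\nu(\LL_{\pi/4})\le e^{-n/8+o(n)} .
\]
\end{remark}

\begin{remark}
The factor $\sigma(\K^*)$ in Theorem~\ref{th:lower} cannot be replaced by a smaller power of it. Let $g$ be admissible for $\LL_r$ and let $A\in\Q(g)$ have simple eigenvalues. An eigenvector of $A$ in $\C$ is a critical point of $f_A$, hence a minimizer on $\C$, so it belongs to $\lambda_{\min}(A)$. Therefore the other $n-1$ unit eigenvectors satisfy $|x_1|\le\cos r$, and the first one satisfies $\|\tilde x\|\le\sqrt{n-1}\cos r$. For fixed $n$ and $r\to\pi/2$ it follows that $\nu(\LL_r)=O(\cos^{n-1}r)=O(\sigma(\LL_r^*))$.
\end{remark}

For narrow cones the optimal proportion can be found asymptotically.

\begin{theorem}\label{th:circ}
For every $\eps\in(0,1)$ there are $r_0>0$ and $n_0$ such that, for all $0<r\le r_0$ and $n\ge n_0$,
\[
(1-\eps)\,\Phi\big(-(\sqrt5+\eps)r\sqrt n\big)\le\nu_0(\LL_r)\le\nu(\LL_r)\le(1+\eps)\,\Phi\big(-(\sqrt5-\eps)r\sqrt n\big).
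\]
\end{theorem}
\begin{proof}
We choose a small $\eta\in(0,1/10)$ in terms of $\eps$, and then $r_0\le\eta$ and $n_0$ in terms of $\eps$ and $\eta$. All constants in $O(\cdot)$ are absolute. Call an event \emph{typical} if, for $n\ge n_0$, it fails with probability at most $e^{-c_1n}$, where $c_1>0$ depends only on $\eta$. We intersect only a bounded number of such events, so one value of $c_1$ serves throughout.

Put $R=\sin r\cos r$. The map $x\mapsto z=x_1\tilde x/R$ is a diffeomorphism of $\C$ onto $\BB^{n-1}$, and we identify these two sets. In this variable,
\[
x_1^{-2}=\psi(z):=\frac2{1+\sqrt{1-4R^2\|z\|^2}},\qquad
f_A=a+2R\lng b,z\rng+R^2\psi(z)\lng(B-aI)z,z\rng .
\]
Let $\beta=b/(R\sqrt n)$ and $V=B/\sqrt n$. Then $q:=(f_A-a)/(R^2\sqrt n)$ equals $q_0+q_1$, where
\[
q_0(z)=2\lng\beta,z\rng+\lng Vz,z\rng,\qquad
q_1(z)=(\psi(z)-1)\lng Vz,z\rng-\frac a{\sqrt n}\,\psi(z)\|z\|^2 .
\]
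By Proposition~\ref{pr:tools}, for every fixed unit vector $w\in\R^{n-1}$ the following event is typical and independent of $b$:
\begin{equation}\label{eq:typ}
|a|\le\eta\sqrt n,\quad\|V\|\le2+\eta,\quad\lambda_{\min}(V)\le-2+\eta,\quad|\lng Vw,w\rng|\le\eta,\quad\big|\|Vw\|-1\big|\le\eta .
\end{equation}
On $\BB^{n-1}$, the function $\psi-1$, the norm of its gradient and the operator norm of its Hessian are $O(r^2)$. Hence, under \eqref{eq:typ}, the same three quantities for $q_1$ are $O(\eta)$.

\medskip
\emph{The lower bound.} Fix a unit vector $w$ and write the points of $\BB^{n-1}$ as
\[
z=y+(s-\mu)w,\qquad y\perp w,\quad\|y\|<1,\quad\mu=\sqrt{1-\|y\|^2},\quad0<s<2\mu .
\]
For $T>0$ take $(y,1-e^{-Ts})$ as new variables. Their range is $\{(y,t):\|y\|<1,\ 0<t<1-e^{-2T\mu}\}$. It is convex, since $1-e^{-2T\mu}$ is a concave function of $y$. So these variables define a Euclidean metric $g$.

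Along a geodesic of $g$ we have $\ddot y=0$ and $\ddot s=T\dot s^2$. Put $d=\dot y-\dot\mu w$. Differentiating $\mu^2+\|y\|^2=1$ twice gives $\ddot\mu=-\|d\|^2/\mu$. Hence
\[
\dot z=\dot sw+d,\qquad\ddot z=\big(T\dot s^2+\|d\|^2/\mu\big)w .
\]
Suppose that \eqref{eq:typ} holds and that $\lng\beta,w\rng\ge\sqrt5+\eps$. The Cauchy--Schwarz inequality gives $\|y\|+2\mu\le\sqrt5$. Thus, for small $\eta$, the Hessian of $q$ is at least $-(4+\eps/2)I$, and
\[
\lng\nabla q(z),w\rng\ge2(\sqrt5+\eps)-2\|y\|-O(\eta)\ge4\mu+\eps .
\]
Since $\mu\le1$, we conclude that
\[
\frac{d^2}{dt^2}q(z)\ge-\Big(4+\frac\eps2\Big)\big(|\dot s|+\|d\|\big)^2+\eps T\dot s^2+(4+\eps)\|d\|^2 .
\]
This is nonnegative if $T$ is large in terms of $\eps$, and then $A\in\Q(g)$. The two assumptions are independent, and the second has probability $\Phi(-(\sqrt5+\eps)R\sqrt n)$. As $R\le r$, the lower bound follows.

\medskip
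\emph{The upper bound.} Let $g$ be admissible. Recall that $\Phi(-t)\ge e^{-t^2}/4$ for $t\ge0$. Take $r_0$ so small and $n_0$ so large that
\begin{equation}\label{eq:small}
e^{-c_1n}\le\frac\eps8\,e^{-5r^2n}\le\frac\eps2\,\Phi(-\sqrt5\,r\sqrt n).
\end{equation}
We may assume that $\PP(\Q(g))\ge e^{-5r^2n}/4$, since otherwise there is nothing to prove. The idea is that a family this large forces the midpoints of $g$ to differ from the ordinary midpoints by a set of small Gaussian width. We then test convexity at two points chosen as in the hard case of the trust region problem \cite{MS}.

\emph{Step 1: the width of the midpoint deviations.} In the variable $z$, define
\[
H:=\Big\{\gamma(1/2)-\frac{\gamma(0)+\gamma(1)}2:\ \gamma:[0,1]\to\BB^{n-1}\text{ is a geodesic of }g\Big\}.
\]
This set does not depend on $A$, and its elements have norm at most $2$. By \eqref{eq:small}, the matrices $A\in\Q(g)$ with $|a|\le\eta\sqrt n$ and $\|V\|\le2+\eta$ have probability at least $e^{-5r^2n}/8$. For them $q(z)=2\lng\beta,z\rng+O(1)$, so midpoint convexity gives
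\[
\sup_{h\in H}\lng b,h\rng=R\sqrt n\,\sup_{h\in H}\lng\beta,h\rng=O(r\sqrt n).
\]
The left side is a $2$-Lipschitz function of $b$. By Proposition~\ref{pr:tools}(ii), after decreasing $r_0$ and increasing $n_0$,
\begin{equation}\label{eq:width}
\EE\sup_{h\in H}\lng b,h\rng\le O(r\sqrt n)+\sqrt{8(5r^2n+\log8)}\le\eta\sqrt n .
\end{equation}

\emph{Step 2: two typical events.} Put $\tau=\sqrt5-\eps/2$. Fix a value of $b$ with $\|\beta\|\le\tau$, and write $\beta=\|\beta\|w$ with $w$ a unit vector. Only $(a,B)$ is random in Steps 2 and 3. Define
\[
z:=-\tfrac15(V+2I)\beta,\qquad\xi:=\beta+(V+2I)z .
\]
We claim that typically \eqref{eq:typ} holds together with
\begin{equation}\label{eq:H}
\sup_{h\in H}|\lng Vh,h\rng|=O(\eta),\qquad\sup_{h\in H}|\lng\xi,h\rng|=O(\eta).
\end{equation}

The process $X_h=\lng Bh,h\rng$ satisfies $\EE(X_h-X_{h'})^2=2\|hh^T-h'h'^T\|_F^2\le32\|h-h'\|^2$. By Proposition~\ref{pr:tools}(iv) and \eqref{eq:width}, its supremum has mean at most $6\eta\sqrt n$. The supremum is $4$-Lipschitz in $B$, and the same holds for $-X_h$. Concentration gives the first estimate.

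Under \eqref{eq:typ} we have $\|(V+2I)w\|^2=5+O(\eta)$. Therefore
\begin{equation}\label{eq:z}
\|z\|\le\tau/\sqrt5+O(\eta),\qquad\lng\xi,w\rng=O(\eta),\qquad\|\xi\|=O(1).
\end{equation}
The law of $\xi$ is invariant under the orthogonal maps fixing $w$. So its component in $w^\perp$ is a nonnegative multiple of a uniform unit vector $\vartheta$ of $w^\perp$. Let $Y$ be a standard Gaussian vector of $w^\perp$. By Jensen's inequality and \eqref{eq:width},
\[
\EE\|Y\|\cdot\EE\sup_{h\in H}\lng\vartheta,h\rng=\EE\sup_{h\in H}\lng Y,h\rng\le\eta\sqrt n .
\]
By concentration on the sphere and symmetry, typically $\sup_{h\in H}|\lng\vartheta,h\rng|=O(\eta)$. With \eqref{eq:z} this gives the second estimate in \eqref{eq:H}.

\emph{Step 3: failure of convexity.} Assume \eqref{eq:typ} and \eqref{eq:H}. Let $v$ be a unit eigenvector of $V$ for $\lambda_{\min}(V)$. Then
\[
|\lng z,v\rng|=\tfrac15\,|\lambda_{\min}(V)+2|\,|\lng\beta,v\rng|\le\eta/2 .
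\]
For small $\eta$, \eqref{eq:z} allows us to put $s=\sqrt{1-\|z\|^2-2\eta}$, and both points $z\pm sv$ lie in $\BB^{n-1}$. Let $z+h$ be the midpoint of a geodesic joining them. Then $h\in H$, and $\|z+h\|<1$ gives $\lng z,h\rng\le\|z\|-\|z\|^2$. Since $\beta+Vz=\xi-2z$, we obtain
\begin{align*}
q(z+h)-\frac{q(z+sv)+q(z-sv)}2
&=2\lng\xi-2z,h\rng+\lng Vh,h\rng-s^2\lambda_{\min}(V)+O(\eta)\\
&=-4\lng z,h\rng+2(1-\|z\|^2)+O(\eta)\\
&\ge2(1-\|z\|)^2-O(\eta)\ \ge\ 2(1-\tau/\sqrt5)^2-O(\eta).
\end{align*}
This is positive for small $\eta$, so $A\notin\Q(g)$.

\emph{Step 4: conclusion.} We have shown that $\PP(A\in\Q(g)\mid b)\le e^{-c_1n}$ whenever $\|b\|\le\tau R\sqrt n$. By Proposition~\ref{pr:tools}(v), the set of $b$ where this conditional probability exceeds $e^{-c_1n}$ is convex. It misses the ball of radius $\tau R\sqrt n$, so it lies in a half-space of Gaussian measure $\Phi(-\tau R\sqrt n)$. Hence
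\[
\PP(\Q(g))\le\Phi(-\tau R\sqrt n)+e^{-c_1n}.
\]
For small $r_0$ we have $\tau R\ge(\sqrt5-\eps)r$, and \eqref{eq:small} completes the proof.
\end{proof}

Since $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$, Theorem~\ref{th:circ} has the following consequence.

\begin{corollary}
Let $n\to\infty$ and $r=r_n\to0$. The following statements hold, for $\nu$ and for $\nu_0$:
\begin{itemize}
\item[(i)] If $r\sqrt n\to t\in[0,\infty)$, then $\nu(\LL_r)\to\Phi(-\sqrt5\,t)$;
\item[(ii)] If $r\sqrt n\to\infty$, then $\log\nu(\LL_r)\sim-\frac52r^2n$.
\end{itemize}
\end{corollary}

\begin{remark}
The smallness of $\nu(\LL_r)$ comes from requiring a common metric. Fix a sufficiently small $r$ and let $n\to\infty$. The vector $w=b/\|b\|$ is independent of $(a,B)$, and $\lng\beta,w\rng\to1/R$ in probability. By the proof of the lower bound, with probability tending to one $f_A$ is convex for a Euclidean metric that depends on $A$. Nevertheless, Theorem~\ref{th:circ} shows that exponentially many admissible metrics are needed to cover half of the matrices.
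\end{remark}

\section{Final remarks}\label{sec:fin}

The upper bounds use only that one continuous parametrized curve has been assigned to each pair of points, independently of $A$. They therefore also hold for affine connections, for Finsler metrics, and for any homeomorphism of $\C$ onto a convex set, provided that any two points are joined by a curve of the structure.

We have determined the sharp constant only for narrow circular cones. Up to $o(1)$, the quantity $-\frac1n\log\nu(\K)$ lies between $\log2$ and $1+\log2$ for the positive orthant, and between $1/8$ and $1$ for the Lorentz cone. In both cases we do not know whether it converges, or to what value.

\end{document}
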